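# Shear Lattices: One Near-Optimal Lattice Codebook for Every Hessian under Closest-Point Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-training quantization rounds a weight matrix to a codebook so as to minimize a loss weighted by a Hessian $H$. Lattice codebooks such as $E_8$ are chosen for their Euclidean geometry, which $H$ distorts. We determine the least loss achievable for a given $H$ by unbounded lattice codebooks that are applied to columns with a common step size and rounded by exact closest-point search. First, we show that this loss is $1/(2\pi e)$ times a quantity read off from the canonical filtration of $H$. Second, we show that one explicit codebook comes within a factor $1+\varepsilon$ of it for every Hessian and every weight matrix. Its dimension does not depend on the size or conditioning of $H$. Third, we show that such codebooks are easy to write down: sufficiently high Kronecker powers of any non-integer unit triangular matrix will do. In particular, these powers generate asymptotically optimal lattice quantizers and lattices of asymptotically optimal covering radius. The proof gives no rate of convergence and no efficient closest-point algorithm for general $H$.

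## 1. Introduction

Storing the weights of a large language model in a few bits each makes it much cheaper to serve. QuIP# (Tseng et al., 2024) showed that the geometry of the codebook matters at low bitrates. It combines a Hadamard transform, LDL error feedback and a codebook cut from the $E_8$ lattice.

The case for $E_8$ is made in the Euclidean metric, but the loss is measured in the metric of $H$. The rounding theorem of QuIP# connects the two by an upper bound, which is a Euclidean quality factor times a function of $H$. This leaves two questions. What is the best loss that a lattice codebook can achieve for a given $H$? And can one fixed codebook achieve it for all $H$?

There is reason to doubt the second. Harbuzova et al. (2026) observe that any lattice applied along a row becomes a scalar grid in the metric of some Hessian. We instead apply the codebook down the columns. Rounding is then a closest-point problem in the tensor product of the codebook with a lattice determined by $H$. The second factor is arbitrary, and its dimension can be far larger than that of the codebook.

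We answer both questions using *shear lattices*. The simplest one is

$$\begin{pmatrix}1&0\\ 1/2&1\end{pmatrix}^{\otimes j}\mathbb Z^{2^j}.$$

Its generator has the wiring of a fast Hadamard transform, with one halving and one addition in each butterfly.

**In summary**, for unbounded lattice codebooks under closest-point rounding, we prove:

1. A formula for the optimal loss for each Hessian, which shear lattices approach uniformly over all Hessians and all weights (Theorem 3.1).
2. That tensoring with a shear lattice of bounded dimension makes any semistable lattice a near-optimal quantizer (Theorem 4.1).
3. That the same operation turns the mean squared error of any lattice into a worst-case guarantee, at a cost tending to zero (Theorem 5.1).

## 2. Background / Related Work

### 2.1 Adaptive Rounding and Lattices

We quantize a weight matrix in bands of $g$ rows. For a band $W\in\mathbb R^{g\times n}$ and a positive definite $H\in\mathbb R^{n\times n}$, the proxy loss is

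$$\ell(\hat W)=\operatorname{tr}\big((\hat W-W)H(\hat W-W)^T\big).$$

A *lattice codebook* is a lattice $A\subset\mathbb R^g$ of covolume one, and $\hat W\in A^n$ means that every column of $\hat W$ lies in $A$. Changing the common step size only rescales the loss. As in Theorem 4.1 of Tseng et al. (2024), there is no clipping. The matrices $\hat WH^{1/2}$ form the lattice $A\otimes\Lambda_H$, where $\Lambda_H=H^{1/2}\mathbb Z^n$.

For a lattice $\Lambda$, let $R(\Lambda)$ be its covering radius. Let $\mathcal E(\Lambda)=\mathbb E\operatorname{dist}(U,\Lambda)^2$, with $U$ uniform modulo $\Lambda$. The worst-case and average losses of closest-point rounding are $R(A\otimes\Lambda_H)^2$ and $\mathcal E(A\otimes\Lambda_H)$.

For a primitive sublattice $\Lambda'$, we identify $\Lambda/\Lambda'$ with the projection of $\Lambda$ orthogonal to $\Lambda'$. The product of their two Voronoi cells is a fundamental domain for $\Lambda$, so

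$$\mathcal E(\Lambda)\le\mathcal E(\Lambda')+\mathcal E(\Lambda/\Lambda'),\qquad R(\Lambda)^2\le R(\Lambda')^2+R(\Lambda/\Lambda')^2.\tag{1}$$

This is the nearest-plane principle of Babai (1986). OPTQ and LDLQ (Frantar et al., 2023; Chee et al., 2023) are instances of it (Birnick, 2025; Chen et al., 2025).

With a separate scale for each column, scalar LDLQ is within $0.255$ bit of the high-rate limit (Ordentlich & Polyanskiy, 2026). At a fixed rate, Harbuzova et al. (2026) show that a random codebook of size exponential in $n$ is within $0.11$ bit of optimal for Gaussian weights and all Hessians. Their benchmark allows arbitrary codebooks, whereas ours allows lattices.

### 2.2 Good Lattices

Every lattice of rank $g$ and covolume one has $R^2\ge\mathcal E\ge g/(2\pi e)$. Averaging arguments show that both bounds are asymptotically attainable (Rogers, 1959; Zamir & Feder, 1996). Polar lattices attain the second (Liu et al., 2024). On the practical side, van der Ouderaa et al. (2026) replace $E_8$ by the Leech lattice. These results concern the codebook in its own Euclidean metric.

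Kronecker powers also underlie polar codes (Arıkan, 2009; Korada et al., 2010) and the Barnes–Wall lattices (Nebe et al., 2001). We borrow from polarization the strategy of waiting until an entropy stops changing. Abbe et al. (2024) combine a related strategy with additive combinatorics for Reed–Muller codes. Unlike a polar lattice, a shear lattice involves no choice of frozen coordinates.

### 2.3 The Canonical Filtration

The *scale* of a lattice of rank $r$ is its covolume to the power $2/r$. A lattice is *semistable* if no nonzero sublattice has smaller scale. Duals of semistable lattices are semistable. If $\Lambda'$ and $\Lambda/\Lambda'$ are semistable with equal scales, then $\Lambda$ is semistable.

Every lattice has a unique chain of primitive sublattices whose successive quotients are semistable with strictly increasing scales (Stuhler, 1976; Grayson, 1984). This is its *canonical filtration*.

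**Definition 2.1.** The *canonical scales* $d_1\le\dots\le d_n$ of $\Lambda$ are the scales of these quotients, each repeated according to its rank. Put $\Phi(\Lambda)=\sum_i d_i$ and $\Phi(H)=\Phi(\Lambda_H)$.

We use the following result from convex geometry.

**Fact 2.2.** There is an absolute constant $C_0$ such that every semistable lattice of rank $n$ and covolume one has $\mathcal E(\Lambda)\le C_0n$.

Regev & Stephens-Davidowitz (2024, Section 6), who call these lattices stable, derive this from the slicing conjecture. Klartag & Lehec (2025) proved that conjecture.

The closest precedent for our theorem is Dadush (2019). He showed, given slicing, that the canonical filtration determines the covering radius up to a constant factor. We show that this estimate becomes asymptotically exact after tensoring with one explicit sequence of lattices.

## 3. Shear Lattices and the Optimal Loss

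A *shear kernel* is a real $k\times k$ unit lower triangular matrix $K$ with at least one non-integer entry. Its *shear lattices* are $A_j=K^{\otimes j}\mathbb Z^{k^j}$. They have covolume one.

**Theorem 3.1.**

**(a)** For every shear kernel $K$ there is a sequence $\varepsilon_j\to0$, depending only on $K$, with the following property. Put $g=k^j$. For every $n$, every positive definite $H\in\mathbb R^{n\times n}$ and every $W\in\mathbb R^{g\times n}$,

$$\min_{\hat W\in A_j^n}\ell(\hat W)\le(1+\varepsilon_j)\,\frac{g\,\Phi(H)}{2\pi e}.$$

**(b)** For every $g$, every lattice codebook $A\subset\mathbb R^g$ and every positive definite $H$,

$$\mathcal E(A\otimes\Lambda_H)\ge\frac{g\,\Phi(H)}{2\pi e}.$$

The codebook in (b) may have any dimension and may be designed for $H$. Its *average* loss per row still cannot beat the *worst-case* loss per row of $A_j$ by more than a factor $1+\varepsilon_j$.

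If $D$ is the diagonal factor in the LDL decomposition of $H$, then

$$n\det(H)^{1/n}\le\Phi(H)\le\operatorname{tr}D.$$

The first inequality is AM–GM, with equality exactly when $\Lambda_H$ is semistable. The second follows from the theorem as $j\to\infty$, since (1) gives $R(A_j\otimes\Lambda_H)^2\le R(A_j)^2\operatorname{tr}D$.

The LDLQ analyses in QuIP and QuIP# proceed by bounding such a trace. It can be arbitrarily larger than $\Phi(H)$, for example when $H$ is the Gram matrix of a very skew basis of $\mathbb Z^n$.

We prove Theorem 3.1 in Appendix E, where we also reduce general kernels to

$$K_\theta=\begin{pmatrix}1&0\\ \theta&1\end{pmatrix},\qquad 0<|\theta|\le\tfrac12 .$$

Sections 4 and 5 and Appendices A–D use this kernel. We write $t_*=1/(2\pi e)$.

## 4. Removing the Space-Filling Loss

By (1), it is enough to treat each quotient of the canonical filtration separately.

**Theorem 4.1.** With the supremum taken over semistable lattices $B$ of covolume one and any rank,

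$$\limsup_{j\to\infty}\ \sup_B\ \frac{\mathcal E(A_j\otimes B)}{2^j\operatorname{rank}B}\le t_* .$$

The proof studies Gaussian noise modulo the lattice. Let $\mathcal D(\Lambda,t)$ be the relative entropy of $N(0,tI)\bmod\Lambda$ with respect to the uniform distribution. All logarithms are natural. One shear has a nonnegative *gain*

$$\gamma=2\mathcal D(\Lambda,t)-\mathcal D(A_1\otimes\Lambda,t).$$

The total gain per coordinate is bounded, so some long run of shears gains almost nothing. The following inequality lets us exploit such a run.

**Lemma 4.2 (Dilation).** Let $\Lambda\subset\mathbb R^N$ be a full-rank lattice. Let $z_0,z_1\sim N(0,tI)$ and $\xi\sim N(0,(1-\theta^2)tI)$ be independent, and put $z=\theta z_0+\xi$. Let $V$ be the output of a channel with input $z$, with $I(z;V)<\infty$. Define

$$\delta=I\big(z;V\mid z_1\bmod\Lambda,\ (z+\theta z_1)\bmod\Lambda\big).$$

Then for every integer $r\ge1$,

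$$I(z_0;V\mid z_0\bmod\Lambda)\le r(\delta+\gamma)+\frac{N\log(r+1)}{2r}.$$

Informally, suppose that the gain is small and a statistic of the noise can be read modulo the sheared lattice. Then the same statistic, with its input contracted by $\theta$, can be read modulo the original lattice.

Repeated contraction leaves only the linear part of a statistic. Applied to the posterior mean, this shows that the noise is recovered on one subspace and hidden on its complement. We then use semistability to show that the recovered subspace is negligible when $t>t_*$. Appendices A–C give the proofs.

## 5. From Average Weights to All Weights

Theorem 4.1 concerns a uniformly distributed target. Further shears remove that assumption.

**Theorem 5.1.** There is a sequence $\varepsilon'_j\to0$, depending only on $\theta$, such that every lattice $\Lambda$ satisfies

$$R(A_j\otimes\Lambda)^2\le(1+\varepsilon_j')\,2^j\,\mathcal E(\Lambda).$$

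Index the $2^j$ blocks by subsets of $[j]$. The points of $A_j\otimes\Lambda$ have blocks $\sum_{S\subseteq T}\theta^{|T\setminus S|}v_S$, with $v_S\in\Lambda$.

> **Algorithm 1: Successive Rounding**
>
> **Input:** target blocks $(x_T)_{T\subseteq[j]}$.
>
> **For** $T$ in order of increasing size, let $v_T$ be a point of $\Lambda$ closest to $x_T-\sum_{S\subsetneq T}\theta^{|T\setminus S|}v_S$, breaking ties by a fixed rule.
>
> **Output:** the lattice point with coefficients $(v_T)$.

The proof in Appendix D gives up accuracy on a vanishing fraction of the blocks and uses them to dither almost all the others. The dither is part of the output lattice point, so the decoder needs no shared randomness.

## 6. Consequences

The proofs of the following corollaries are in Appendix E. Except in Corollary 6.1, $K$ is a shear kernel.

**Corollary 6.1 (Which triangular kernels work).** For a unit lower triangular $K$, both $R(A_j)^2/k^j$ and $\mathcal E(A_j)/k^j$ tend to $1/(2\pi e)$ if and only if $K$ has a non-integer entry.

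If per-column scales are allowed, closest-point search is needed only in the fixed dimension $g$. The scales below are those of Ordentlich & Polyanskiy (2026).

**Corollary 6.2 (LDLQ).** Run LDLQ with column $i$ rounded to $\Delta_iA_j$, where $\Delta_i^2=\det(H)^{1/n}/D_{ii}$. For every $W$, the loss is at most $(1+\varepsilon_j)\,t_*\,gn\det(H)^{1/n}$. No lattice of covolume one in $\mathbb R^{g\times n}$ has average loss below $t_*\,gn\det(H)^{1/n}$.

**Corollary 6.3 (Starting from $E_8$).** Theorem 3.1(a) also holds for the codebooks $A_j\otimes E_8$, with $g=8k^j$.

The last corollary assumes that tensor products of semistable lattices are semistable. This is Bost's conjecture, for which a proof appears in arXiv:2612.40922, Appendix A.2. Nothing else in this paper depends on it.

**Corollary 6.4 (Random products).** Assume that statement. Let $L_1,L_2,\dots$ be i.i.d. semistable planar lattices of covolume one, whose law has some $K_\theta\mathbb Z^2$ in its support. Then almost surely

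$$R(L_1\otimes\dots\otimes L_p)^2/2^p\to 1/(2\pi e).$$

## 7. Conclusion

For column-wise lattice codebooks with a common step size and closest-point rounding, the optimal proxy loss per row is $\Phi(H)/(2\pi e)$. One shear lattice comes within any prescribed factor of it for all Hessians and all weights.

We have not bounded the dimension needed for a given $\varepsilon$, treated clipping, or run experiments. We therefore make no claim that small shear lattices improve on the codebook of QuIP# in practice. We also leave open whether the tensor powers of every semistable, non-cubic lattice are asymptotically optimal.

## References

- Abbe, E., Sandon, C., Shashkov, V., and Viazovska, M. Polynomial Freiman–Ruzsa, Reed–Muller codes and Shannon capacity. Preprint, 2024.
- Arıkan, E. Channel polarization. *IEEE Trans. Inf. Theory*, 2009.
- Babai, L. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica*, 1986.
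- Birnick, J. The lattice geometry of neural network quantization. Preprint, 2025.
- Chee, J., Cai, Y., Kuleshov, V., and De Sa, C. QuIP: 2-bit quantization of large language models with guarantees. *NeurIPS*, 2023.
- Chen, J., et al. The geometry of LLM quantization: GPTQ as Babai's nearest plane algorithm. Preprint, 2025.
- Dadush, D. On approximating the covering radius and finding dense lattice subspaces. *STOC*, 2019.
- Frantar, E., Ashkboos, S., Hoefler, T., and Alistarh, D. OPTQ: Accurate quantization for generative pre-trained transformers. *ICLR*, 2023.
- Grayson, D. Reduction theory using semistability. *Comment. Math. Helv.*, 1984.
- Guo, D., Shamai, S., and Verdú, S. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- Guruswami, V., Micciancio, D., and Regev, O. The complexity of the covering radius problem. *Comput. Complexity*, 2005.
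- Harbuzova, A., Ordentlich, O., and Polyanskiy, Y. Price of metric universality in vector quantization is at most 0.11 bit. arXiv:2602.05790, 2026.
- Kaimanovich, V. and Vershik, A. Random walks on discrete groups: boundary and entropy. *Ann. Probab.*, 1983.
- Klartag, B. and Lehec, J. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.*, 2025.
- Korada, S., Şaşoğlu, E., and Urbanke, R. Polar codes: characterization of exponent, bounds, and constructions. *IEEE Trans. Inf. Theory*, 2010.
- Liu, L., Lyu, S., Ling, C., and Bai, B. On the quantization goodness of polar lattices. arXiv:2405.04051, 2024.
- Nebe, G., Rains, E., and Sloane, N. The invariants of the Clifford groups. *Des. Codes Cryptogr.*, 2001.
- Ordentlich, O. and Polyanskiy, Y. High-rate quantized matrix multiplication II. arXiv:2605.13768, 2026.
- Otto, F. and Villani, C. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.
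- *Public key encryption from subexponential worst-case hardness of $n^{1/2-\varepsilon}$-GapSVP, which is NP-complete.* arXiv:2612.40922.
- Regev, O. and Stephens-Davidowitz, N. A reverse Minkowski theorem. *Ann. of Math.*, 2024.
- Rogers, C. A. Lattice coverings of space. *Mathematika*, 1959.
- Stuhler, U. Eine Bemerkung zur Reduktionstheorie quadratischer Formen. *Arch. Math.*, 1976.
- Tseng, A., Chee, J., Sun, Q., Kuleshov, V., and De Sa, C. QuIP#: Even better LLM quantization with Hadamard incoherence and lattice codebooks. *ICML*, 2024.
- van der Ouderaa, T., van Baalen, M., Whatmough, P., and Nagel, M. Leech lattice vector quantization for efficient LLM compression. arXiv:2603.11021, 2026.
- Zamir, R. and Feder, M. On lattice quantization noise. *IEEE Trans. Inf. Theory*, 1996.

## A. Gaussian Noise Modulo a Lattice

Throughout, $C$ denotes an absolute constant that may change from line to line. We write $h$ for differential entropy and $\mathsf H$ for discrete entropy.

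### A.1 Standard Identities

Let $\Lambda\subset\mathbb R^n$ have full rank, let $X\sim N(0,\Sigma)$, and put $Y=X\bmod\Lambda$. Let $\rho$ be the density of $Y$ relative to the uniform probability measure. Define

$$\mathcal D(\Lambda,\Sigma)=\mathbb E\log\rho(Y),\qquad J(\Sigma)=\mathbb E\big[\nabla\log\rho\,(\nabla\log\rho)^T\big],\qquad M(\Sigma)=\mathbb E\operatorname{Cov}(X\mid Y).$$

We abbreviate $tI$ to $t$, and omit $\Lambda$ when it is clear. Differentiating the Gaussian density gives $\nabla\log\rho(Y)=-\Sigma^{-1}\mathbb E[X\mid Y]$. Together with de Bruijn's identity, this gives

$$J=\Sigma^{-1}-\Sigma^{-1}M\Sigma^{-1},\qquad d\mathcal D=-\tfrac12\operatorname{tr}(J\,d\Sigma).\tag{2}$$

Suppose $\Sigma'\succeq\Sigma$, and realize the larger noise by adding an independent Gaussian. The new score is a conditional expectation of the old one, so $J(\Sigma')\preceq J(\Sigma)$. Revealing the added noise shows that $M(\Sigma')\succeq M(\Sigma)$. Integrating (2) now gives

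$$\tfrac12\operatorname{tr}\big(J(\Sigma')(\Sigma'-\Sigma)\big)\le\mathcal D(\Sigma)-\mathcal D(\Sigma')\le\tfrac12\operatorname{tr}\big(J(\Sigma)(\Sigma'-\Sigma)\big).\tag{3}$$

Next, suppose the noise has independent components, with covariances $\Sigma_1$ and $\Sigma_2$, on the span of a primitive $\Lambda'$ and on its complement. Then

$$\mathcal D(\Lambda,\Sigma)\le\mathcal D(\Lambda',\Sigma_1)+\mathcal D(\Lambda/\Lambda',\Sigma_2).\tag{4}$$

To see this, apply the chain rule over the quotient torus. On each fiber the conditional law is a mixture of translates of $N(0,\Sigma_1)\bmod\Lambda'$, and relative entropy is convex.

For $\Sigma=tI$, put

$$m(x)=\mathbb E[X\mid Y=x\bmod\Lambda],\qquad \alpha(t)=tJ(t)=I-M(t)/t .$$

The function $m$ is smooth, odd and periodic. Gaussian integration by parts gives

$$\mathbb E\,\nabla m(X)=\mathbb E[m(X)X^T]/t=\mathbb E[m(X)m(X)^T]/t=\alpha(t).$$

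Thus the linear term in the Hermite expansion of $m$ is $x\mapsto\alpha(t)x$. We have $0\prec\alpha(t)\prec I$. For a fixed lattice, $\alpha(t)\to I$ as $t\to0$ and $\alpha(t)\to0$ as $t\to\infty$.

### A.2 Bounds from Semistability

**Lemma A.1.** Let $\Lambda$ be semistable of covolume one. Let $d_i$ be the canonical scales of $\Sigma^{-1/2}\Lambda$, and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $\Sigma^{-1}$. Then for every convex $f$,

$$\sum_i f(\log d_i)\le\sum_i f(\log\lambda_i).$$

*Proof.* A rank-$r$ sublattice of $\Sigma^{-1/2}\Lambda$ has squared covolume at least $\lambda_1\cdots\lambda_r$. Hence $\sum_{i\le r}\log d_i\ge\sum_{i\le r}\log\lambda_i$ at each rank $r$ in the canonical filtration, with equality at $r=n$. Between these ranks the left side is affine in $r$ and the right side is convex. The inequality therefore holds for all $r$, and Karamata's inequality applies. ∎

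**Lemma A.2.** Every lattice, with canonical scales $d_i$, satisfies

$$\mathcal D(\Lambda,I)\le\sum_i\Big[\tfrac12\log_+(t_*d_i)+C\min(d_i,1/d_i)\Big].\tag{5}$$

If $\Lambda$ is semistable of covolume one, then for every $\Sigma\succ0$,

$$\mathcal D(\Lambda,\Sigma)\le\tfrac12C_0\operatorname{tr}\Sigma^{-1}.\tag{6}$$

*Proof.* Take noise $tI$. The Fourier coefficients of $\rho$ are positive, so $\rho$ is largest at $0$. Pairing the lattice vectors $\pm v$ gives $\rho(x)\ge\rho(0)e^{-|x|^2/2t}$. Average this over the Voronoi cell and use Jensen's inequality to get

$$\mathcal D(\Lambda,t)\le\log\rho(0)\le\mathcal E(\Lambda)/2t.\tag{7}$$

Fact 2.2 and (1) give $\mathcal E\le C_0\Phi$ for every lattice. Applying (7) to $\Sigma^{-1/2}\Lambda$ and Lemma A.1 with $f=\exp$ proves (6).

By (4), it suffices to prove (5) for a semistable lattice of rank $r$ and scale $d$. If $d\le1$, then (7) gives $\mathcal D\le C_0rd/2$. If $d>1$, use the identity $\mathcal D=\frac r2\log(t_*d)+\mathsf H(X\mid Y)$. Subadditivity of the square root and Jensen's inequality give

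$$\mathsf H(X\mid Y)=\mathbb E\log\sum_{v\in\Lambda}e^{-\langle X,v\rangle-|v|^2/2}\le2\log\sum_{v\in\Lambda}e^{-|v|^2/8}.$$

By Poisson summation, the last sum is $\rho(0)$ for the dual lattice at noise $1/(16\pi^2)$. The dual is semistable of scale $1/d$. So (7) and Fact 2.2 give $\mathsf H(X\mid Y)\le16\pi^2C_0r/d$. ∎

**Lemma A.3.** If $\Lambda$ is semistable of covolume one, then $\operatorname{tr}\alpha(t)\le Cn\,t^{-3/2}$ for all $t>0$.

*Proof.* Along the heat flow, $J'(t)=-\mathbb E[(\nabla^2\log\rho)^2]$. Since $m=-t\nabla\log\rho$, this says

$$t\alpha'=\alpha-\mathbb E[(\nabla m)^2].$$

For each vector $u$, the nonlinear Hermite terms of the odd function $\langle u,m\rangle$ have degree at least three. Therefore $\mathbb E[(\nabla m)^2]\succeq\alpha^2+3(\alpha-\alpha^2)$, and

$$t\alpha'\preceq-2\alpha(I-\alpha).$$

The ordered eigenvalues $a_i(t)$ of $\alpha(t)$ are locally Lipschitz. Almost everywhere, $a_i'=u^T\alpha'u$ for a corresponding unit eigenvector $u$, so $ta_i'\le-2a_i(1-a_i)$. Define $t_i$ by $a_i(t_i)=1/2$. Then $a_i(t)\ge1/2$ for $t\le t_i$, and $a_i(t)\le\min\{1,(t_i/t)^2\}$ for all $t$.

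Put $S=\sum_it_i$ and $\nu(t)=\#\{i:t_i\ge t\}$. Apply (3) and (6) with $\Sigma'=tI+J(t)^{-1/2}$ to get

$$\mathcal D(t)\le\tfrac12(C_0+1)\operatorname{tr}J(t)^{1/2}\le CS\,t^{-3/2}.$$

In the other direction,

$$\mathcal D(t)\ge\frac12\int_t^{et}\operatorname{tr}\alpha(s)\,\frac{ds}s\ge\frac{\nu(et)}4.$$

Hence $\nu(t)\le CSt^{-3/2}$. For every $T>0$ it follows that $S=\int_0^\infty\nu\le nT+CST^{-1/2}$. Taking $T$ to be a large absolute constant gives $S\le Cn$. Finally,

$$\operatorname{tr}\alpha(t)\le\int_0^t\frac{2s}{t^2}\,\nu(s)\,ds\le Cn\,t^{-3/2}.\qquad∎$$

The next lemma is the heat-flow argument of Otto & Villani (2000).

**Lemma A.4.** Every lattice satisfies

$$\sqrt{\mathcal E(\Lambda)}\le\frac12\int_0^\infty\sqrt{\operatorname{tr}\alpha(t)/t}\,dt.$$

*Proof.* Let $f=\operatorname{dist}(\cdot,\Lambda)^2$ and $q(t)=\int f\rho_t$, so that $q(0+)=0$ and $q(\infty)=\mathcal E(\Lambda)$. We have $|\nabla f|\le2\sqrt f$ almost everywhere. The heat equation and Cauchy–Schwarz give

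$$q'=-\tfrac12\int\langle\nabla f,\nabla\rho_t\rangle\le\sqrt{q\operatorname{tr}J(t)}.$$

Now integrate $(\sqrt q)'$. ∎

## B. The Dilation Lemma

We use twice the fact that entropy increments along a random walk decrease (Kaimanovich & Vershik, 1983).

*Proof of Lemma 4.2.* Add further independent vectors $z_2,\dots,z_r\sim N(0,tI)$. Put $y_l=z_l\bmod\Lambda$ and $\mathbf y=(y_1,\dots,y_r)$. For $0\le l\le r$, define

$$O_l=\big(z+\theta(z_1+\dots+z_l)\big)\bmod\Lambda,\qquad\delta_l=I(z;V\mid O_l,\mathbf y).$$

Then $\delta_1=\delta$.

**Step 1: $\delta_r\le r(\delta+\gamma)$.** Let $b_l=h(O_l\mid\mathbf y)$ and $a_l=h(O_l\mid V,\mathbf y)$. These are finite. Since $\mathbf y$ is independent of $(z,V)$, and $(O_l,\mathbf y)-z-V$ is a Markov chain,

$$\delta_l=I(z;V)-b_l+a_l.$$

The class of $(-z_1,z)$ modulo $A_1\otimes\Lambda$ corresponds to $(y_1,O_1)$ under a volume-preserving isomorphism of tori. Hence $b_1-b_0=\gamma$. Also $b_r\ge b_0$, because adding independent noise cannot decrease entropy.

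Given $(V,\mathbf y)$, the vectors $z,z_1,\dots,z_r$ are independent. Data processing gives

$$a_l-a_{l-1}=I(z_l;O_l\mid V,\mathbf y)\le I\big(z_l;(z+\theta z_l)\bmod\Lambda\mid V,\mathbf y\big)=a_1-a_0 .$$

Therefore

$$\delta_r-\delta_0\le r(a_1-a_0)=r(\delta-\delta_0+\gamma).$$

The claim follows because $\delta_0\ge0$.

**Step 2: a long sum hides one summand.** Let $S_l=z_0+\dots+z_l$. Given $(y_0,\mathbf y)$, it lies in a known coset of $\Lambda$. Put $c_l=\mathsf H(S_l\mid y_0,\mathbf y)$. The increments

$$c_l-c_{l-1}=I(z_0;S_l\mid y_0,\mathbf y)$$

are nonincreasing, by data processing. Since $h(S_r\bmod\Lambda)\ge h(y_0)$,

$$c_r\le h(S_r)-h(S_r\bmod\Lambda)\le h(z_0)+\tfrac N2\log(r+1)-h(y_0)=c_0+\tfrac N2\log(r+1).$$

Thus $I(z_0;S_r\mid y_0,\mathbf y)\le N\log(r+1)/(2r)$.

**Step 3: combining the bounds.** Since $(\xi,\mathbf y)$ is independent of $z_0$,

$$I(z_0;V\mid y_0)\le I(z_0;O_r\mid\xi,y_0,\mathbf y)+I(z_0;V\mid O_r,\xi,y_0,\mathbf y).$$

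We have $O_r=(\xi+\theta S_r)\bmod\Lambda$, so Step 2 bounds the first term. By the chain rule, the second is at most $I(z_0,\xi;V\mid O_r,\mathbf y)=\delta_r$, which Step 1 bounds. ∎

## C. Mean Squared Error

In the next two lemmas, $\Lambda$ runs through a sequence of lattices. Its rank is $n$, and $o(n)$ denotes a quantity whose ratio to $n$ tends to zero. We assume that $\operatorname{tr}J(s)/n$ converges for every $s>0$. We fix a continuity point $t$ of the limit and write $\alpha=\alpha(t)$.

### C.1 Vanishing Gain Forces a Projection

**Lemma C.1.** Suppose that $\mathcal D(A_j\otimes\Lambda,t)=2^j\mathcal D(\Lambda,t)-o(n)$ for each fixed $j$. Then

$$\operatorname{tr}\big(\alpha^2(I-\alpha)\big)=o(n).$$

*Proof.* Fix $j$ and write $\Lambda_i=A_i\otimes\Lambda$. By hypothesis, each gain $2\mathcal D(\Lambda_i,t)-\mathcal D(\Lambda_{i+1},t)$ with $i<j$ is $o(n)$. For a vector $x$ with $2^i$ blocks, let $x_\bullet$ be its last block.

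**Step 1: $m(x_\bullet)$ can be read modulo $\Lambda_j$.** Let $x\sim N(0,tI)$ have $2^j$ blocks. Let $Q$ project onto the last block, and let $J_j$ be the Fisher matrix of $\Lambda_j$ at $t$. The lattice $\Lambda_j$ has a filtration whose quotients are copies of $\Lambda$ in the coordinate blocks. For $\eta>0$, (3) and (4) give

$$\begin{aligned}\tfrac\eta2\operatorname{tr}(QJ_j)&\ge\mathcal D(\Lambda_j,t)-\mathcal D(\Lambda_j,tI+\eta Q)\\&\ge\mathcal D(\Lambda,t)-\mathcal D(\Lambda,t+\eta)-o(n)\\&\ge\tfrac\eta2\operatorname{tr}J(t+\eta)-o(n).\end{aligned}$$

Continuity at $t$ yields $\operatorname{tr}(QJ_j)\ge\operatorname{tr}J(t)-o(n)$.

The class $Y_j=x\bmod\Lambda_j$ is determined by $x_\bullet\bmod\Lambda$ together with the other blocks. Hence $\mathbb E[x_\bullet\mid Y_j]=\mathbb E[m(x_\bullet)\mid Y_j]$. By orthogonality,

$$\mathbb E\big|m(x_\bullet)-\mathbb E[m(x_\bullet)\mid Y_j]\big|^2=t^2\big(\operatorname{tr}J(t)-\operatorname{tr}(QJ_j)\big)=o(n).\tag{8}$$

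**Step 2: contraction.** For $|s|\le1$, define the channel

$$V_s(x)=m(sx_\bullet+\xi)+\zeta,$$

with fresh independent noises $\xi\sim N(0,(1-s^2)tI_n)$ and $\zeta\sim N(0,I_n)$. For $x\sim N(0,tI)$ with $2^i$ blocks, let

$$\iota(i,s)=I\big(x;V_s(x)\mid x\bmod\Lambda_i\big).$$

A channel with standard Gaussian noise carries at most half the total variance of its input. So (8) gives $\iota(j,1)=o(n)$. Lemma 4.2, applied to $\Lambda_i$, gives for each fixed $r$

$$\iota(i,\theta s)\le r\big(\iota(i+1,s)+o(n)\big)+2^in\,\frac{\log(r+1)}{2r}.$$

Since $r$ is arbitrary, $\iota(i+1,s)=o(n)$ implies $\iota(i,\theta s)=o(n)$. Descending from $i=j-1$ to $i=0$ gives $\iota(0,\theta^j)=o(n)$.

**Step 3: extracting the linear part.** Let $z\sim N(0,tI_n)$, $y=z\bmod\Lambda$ and $s=\theta^j$. Take $p$ conditionally independent copies of $V_s(z)$, and let $Z$ be their average divided by $s$. For fixed $p$,

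$$I(z;Z\mid y)\le p\,\iota(0,s)=o(n).$$

Averaging over $\xi$ multiplies the Hermite term of degree $l$ by $s^l$. The linear term of $m$ is $\alpha z$, its other terms have degree at least three, and $\mathbb E|m|^2\le tn$. Therefore

$$\mathbb E|Z-\alpha z|^2\le\epsilon n,\qquad\epsilon=ts^4+\frac{t+1}{ps^2}.$$

We can make $\epsilon$ arbitrarily small by choosing first $j$ and then $p$.

**Step 4: removing the side information.** Let $G_\beta=\sqrt\beta\,\alpha z+\zeta'$, with fresh standard Gaussian noise. Then

$$I(z;G_\beta\mid y)\le I(z;Z\mid y)+I(z;G_\beta\mid y,Z)\le o(n)+\beta\epsilon n/2 .$$

Because $0\preceq\alpha\preceq I$, each $G_{\beta'}$ with $\beta'\le\beta$ is a degraded version of $\sqrt\beta z+\zeta'$. Given the latter, $z$ is Gaussian with known mean and covariance $t_\beta I$, where $t_\beta=t/(1+\beta t)$. The I-MMSE identity (Guo et al., 2005), applied conditionally on $y$, gives

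$$I(z;G_\beta\mid y)=\frac12\int_0^\beta\mathbb E\big|\alpha z-\mathbb E[\alpha z\mid y,G_{\beta'}]\big|^2d\beta'\ge\frac\beta2\operatorname{tr}\big(\alpha M(t_\beta)\alpha\big).$$

Recall that $M(t)=t(I-\alpha)\succeq M(t_\beta)$. Comparing the two bounds gives

$$t\operatorname{tr}\big(\alpha^2(I-\alpha)\big)\le\epsilon n+\operatorname{tr}\big(M(t)-M(t_\beta)\big)+o(n).$$

Divide by $n$ and take the upper limit along the sequence. By (2) and continuity at $t$, the middle term vanishes as $\beta\to0$. Finally let $\epsilon\to0$. ∎

### C.2 Semistability Makes the Projection Negligible

**Lemma C.2.** Suppose that the lattices are semistable of covolume one, that $t>t_*$, and that $\operatorname{tr}(\alpha^2(I-\alpha))=o(n)$. Then $\operatorname{tr}\alpha=o(n)$.

*Proof.* Let $P$ be the spectral projection of $\alpha$ for $[1/2,1]$. Put $q=\operatorname{rank}P$ and $P^\perp=I-P$. The hypothesis gives $\operatorname{tr}|\alpha-P|=o(n)$, so it suffices to show that $q=o(n)$. Fix $s>0$ and put $b=\max(2t,t_*e^s)$. We estimate $\mathcal D$ in two ways for noise that is small on $P$ and large on $P^\perp$.

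**Lower bound.** Put $\Sigma=tP+bP^\perp$. By (3),

$$\mathcal D(t)-\mathcal D(\Sigma)\le\frac{b-t}{2t}\operatorname{tr}(P^\perp\alpha)=o(n).$$

For $0<\eta<t$, we have $\Sigma+\eta P\succeq(t+\eta)I$. Hence

$$\begin{aligned}\tfrac\eta2\operatorname{tr}(PJ(\Sigma))&\ge\mathcal D(\Sigma)-\mathcal D(\Sigma+\eta P)\\&\ge\mathcal D(t)-\mathcal D(t+\eta)-o(n)\\&\ge\tfrac\eta2\operatorname{tr}J(t+\eta)-o(n).\end{aligned}$$

Continuity at $t$ gives $\operatorname{tr}(PJ(\Sigma))\ge q/t-o(n)$. By (2), this means $\operatorname{tr}(PM(\Sigma))=o(n)$.

Now lower the noise on $P$ from $t$ to $\tau$. Since $M$ is monotone and $\mathcal D(\Sigma)\ge0$, (2) gives

$$\mathcal D(\tau P+bP^\perp)\ge\frac12\int_\tau^t\Big(\frac q\sigma-\frac{\operatorname{tr}(PM(\Sigma))}{\sigma^2}\Big)d\sigma\ge\frac q2\log\frac t\tau-o(n).\tag{9}$$

This holds uniformly for $\tau\in[t_*e^{-s},t_*]$.

**Upper bound.** For $u\in[0,s]$, put

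$$\Sigma_u=t_*e^u(e^{-s}P+P^\perp),\qquad\tau=t_*e^{u-s}.$$

Let $d_i$ be the canonical scales of $\Sigma_0^{-1/2}\Lambda$. Those of $\Sigma_u^{-1/2}\Lambda$ are then $e^{-u}d_i$. Lemma A.1 gives

$$\sum_i\log_+(t_*e^{-u}d_i)\le q\log(t_*/\tau).$$

So (5) yields

$$\mathcal D(\Sigma_u)\le\frac q2\log\frac{t_*}\tau+C\sum_ie^{-|u-\log d_i|}.$$

The last sum has integral at most $2n$ over $u$. For each lattice, choose $u\in[0,s]$ at which it is at most $2n/s$.

Since $\Sigma_u\preceq\tau P+bP^\perp$, the lower bound (9) applies to $\mathcal D(\Sigma_u)$. Comparing the two bounds gives

$$\frac q2\log\frac t{t_*}\le\frac{Cn}s+o(n).$$

As $s$ is arbitrary and $t>t_*$, we get $q=o(n)$. ∎

### C.3 Proof of Theorem 4.1

Suppose the theorem fails. Then there are $\epsilon>0$, integers $j\to\infty$ and semistable lattices $B=B_j$ of covolume one such that

$$\mathcal E(A_j\otimes B)\ge(t_*+\epsilon)\,2^j\operatorname{rank}B.$$

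Put

$$f_i(t)=\frac{\mathcal D(A_i\otimes B,t)}{2^i\operatorname{rank}B},\qquad F_i=\int_{t_*}^\infty f_i(t)\,\frac{dt}t .$$

By (4), $f_i(t)$ is nonincreasing in $i$. By (6), $F_0\le C_0/(2t_*)$. With $l=\lfloor\sqrt j\rfloor$, there is therefore an index $i\le j-l$ such that $F_i-F_{i+l}\le F_0/l$.

Let $\Lambda=A_i\otimes B$, and let $n$ be its rank. This lattice has a filtration whose quotients are copies of $B$, so it is semistable of covolume one.

Pass to a subsequence along which $f_i(t)-f_{i+l}(t)\to0$ for almost every $t>t_*$. The functions $\operatorname{tr}J(t)/n$ are nonincreasing and bounded by $1/t$. By Helly's theorem, we may also assume that they converge pointwise. Their limit is continuous outside a countable set.

Since $l\to\infty$, Lemma C.1 applies at almost every $t>t_*$. Lemma C.2 then gives $\operatorname{tr}\alpha(t)/n\to0$ at almost every such $t$. Use $\alpha\preceq I$ for $t\le t_*$, and use Lemma A.3 to justify dominated convergence for $t>t_*$. Lemma A.4 gives

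$$\limsup\sqrt{\mathcal E(\Lambda)/n}\le\frac12\int_0^{t_*}\frac{dt}{\sqrt t}=\sqrt{t_*}.$$

But (1) gives $\mathcal E(A_j\otimes B)\le2^{j-i}\mathcal E(\Lambda)$, so $\mathcal E(\Lambda)/n\ge t_*+\epsilon$. This is a contradiction. ∎

## D. Covering Radius

*Proof of Theorem 5.1.* Write $\mathcal E=\mathcal E(\Lambda)$ and $R=R(\Lambda)$. Let $U$ be uniform on the Voronoi cell of $\Lambda$. Averaging the inequality

$$\operatorname{dist}(x,\Lambda)\le\operatorname{dist}(x-U,\Lambda)+|U|$$

gives $R\le2\sqrt{\mathcal E}$, as in Guruswami et al. (2005). In particular, by (1), the ratio $R(A_j\otimes\Lambda)^2/(2^j\mathcal E)$ is always at most $4$.

**A lattice vector that acts as a dither.** Fix $\eta>0$. Choose integers $i\ge1$, $a$ and $b$ such that

$$\beta=a\theta^i-b\in(0,\eta].$$

For irrational $\theta$, this is possible with $i=1$. If $\theta$ is rational with reduced denominator $q\ge2$, take $i$ large and choose $a,b$ so that $\beta=q^{-i}$.

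Let $w\in\Lambda$ be closest to $U/\beta$, and put $u=aw$. Then

$$\theta^iu\equiv\beta w\pmod\Lambda,\qquad|\beta w-U|\le\eta R,\qquad|u|\le C_1R,$$

where $C_1$ depends only on $\theta$ and $\eta$. Consequently, every fixed vector $c$ satisfies

$$\mathbb E\operatorname{dist}(c+\theta^iu,\Lambda)^2\le(1+2\eta)^2\mathcal E.\tag{10}$$

**Placing the dithers.** Select each $S\subseteq[j]$ independently with probability $p=j^{1/2-i}$. Let $u_S$ be an independent copy of $u$ if $S$ is selected, and zero otherwise. Split the lattice point with coefficients $(u_S)$ into two parts:

$$e_T=\sum_{\substack{S\subseteq T\\|T\setminus S|<i}}\theta^{|T\setminus S|}u_S,\qquad f_T=\sum_{\substack{S\subseteq T\\|T\setminus S|\ge i}}\theta^{|T\setminus S|}u_S .$$

Since $e+f\in A_j\otimes\Lambda$, every target $x$ satisfies

$$\operatorname{dist}(x,A_j\otimes\Lambda)\le|e|+\operatorname{dist}(x+f,A_j\otimes\Lambda).\tag{11}$$

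Below, $o(1)$ refers to $j\to\infty$ with $\eta$ fixed. It is uniform in $\Lambda$ and $x$.

**The first term.** The number of selected sets that contribute to $e_T$ is binomial, with mean at most $p(j+1)^{i-1}=o(1)$. Its second moment is therefore $o(1)$. Hence $\mathbb E|e|^2=o(1)\,2^j\mathcal E$.

**The second term.** Run Algorithm 1 on $x+f$. Call $T$ *served* if some selected $S\subseteq T$ has $|T\setminus S|=i$. If $|T|\ge j/3$, the probability that $T$ is not served is at most

$$\exp\Big(-p\binom{|T|}i\Big)=o(1).$$

Only an $o(1)$ fraction of sets have $|T|<j/3$. So the expected fraction of unserved blocks is $o(1)$, and each of them has squared error at most $R^2\le4\mathcal E$.

Condition on the selected sets, and suppose that $S$ serves $T$. The vector $u_S$ does not occur in $f_{T'}$ for any $T'\subsetneq T$. The coefficient $v_{T'}$ depends only on target blocks indexed by subsets of $T'$, so it does not depend on $u_S$ either. The vector rounded at block $T$ therefore has the form $c+\theta^iu_S$, with $c$ independent of $u_S$. Thus (10) bounds the mean squared error of that block.

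Taking $L^2$ norms in (11) gives

$$R(A_j\otimes\Lambda)\le\big(1+2\eta+o(1)\big)\sqrt{2^j\mathcal E}.$$

Since $\eta$ is arbitrary, the theorem follows. ∎

## E. The Optimal Loss and Its Consequences

*Proof of Theorem 3.1(a).* Let $\Lambda=\Lambda_H$, and first take $K=K_\theta$. Tensor the canonical filtration of $\Lambda$ with $A_j$. Applying (1), and then Theorem 4.1 to each rescaled quotient, gives

$$\mathcal E(A_j\otimes\Lambda)\le\big(t_*+o(1)\big)\,2^j\,\Phi(\Lambda),$$

uniformly in $\Lambda$. Use this for $\lfloor j/2\rfloor$ of the tensor factors and Theorem 5.1 for the remaining ones. This proves (a) for $K_\theta$, with a bounded sequence $\varepsilon_j^\theta\to0$.

Now let $K$ be any shear kernel. Integer column operations preserve its lattice, and they let us move every entry below the diagonal into $(-1/2,1/2]$. The resulting matrix is not the identity, because $K$ is not an integer matrix.

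Choose a nonzero entry $\theta=K_{ab}$ with $a>b$ and $a-b$ minimal. The principal block with indices $b,\dots,a$ generates an orthogonal sum of $K_\theta\mathbb Z^2$ and copies of $\mathbb Z$. By (1), every lattice $\Lambda$ satisfies

$$R(K\mathbb Z^k\otimes\Lambda)^2\le R(K_\theta\mathbb Z^2\otimes\Lambda)^2+(k-2)R(\Lambda)^2.$$

Apply this to each of the $j$ tensor factors. It gives (a) with $\varepsilon_j=\mathbb E\,\varepsilon^\theta_l$, where $l\sim\operatorname{Bin}(j,2/k)$. This expectation tends to zero. ∎

*Proof of Theorem 3.1(b).* The argument is a volume bound along the filtration, in the spirit of Dadush (2019). Let the canonical quotients of $\Lambda_H$ have ranks $r_1,\dots,r_p$ and scales $s_1<\dots<s_p$. Let $X$ be uniform on the Voronoi cell of $A\otimes\Lambda_H$. Split it into the corresponding orthogonal components $X_1,\dots,X_p$, and write

$$\mathbb E|X_l|^2=g\,r_l\,t_*\,s_l\,e^{x_l}.$$

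For each $l$, the vector $(X_l,\dots,X_p)$ is uniform modulo a quotient lattice of covolume $\prod_{i\ge l}s_i^{gr_i/2}$. Its differential entropy is therefore at least the logarithm of that covolume. The Gaussian maximum entropy bound then gives

$$\sum_{i\ge l}r_ix_i\ge0\qquad\text{for every }l.$$

Since the $s_l$ are positive and increasing, summation by parts gives $\sum_lr_ls_lx_l\ge0$. Using $e^x\ge1+x$, we conclude that

$$\mathbb E|X|^2\ge g\,t_*\sum_lr_ls_l=g\,t_*\,\Phi(H).\qquad∎$$

*Proof of Corollary 6.1.* For a shear kernel, apply Theorem 3.1 with $n=1$ and $H=1$. For an integer kernel, $A_j=\mathbb Z^{k^j}$, and the two ratios are $1/4$ and $1/12$. ∎

*Proof of Corollary 6.2.* The LDLQ loss is $\sum_iD_{ii}|\eta_i|^2$, where $\eta_i$ is the rounding error at column $i$. We have $|\eta_i|^2\le\Delta_i^2R(A_j)^2$, and Theorem 3.1(a) gives $R(A_j)^2\le(1+\varepsilon_j)t_*g$. This proves the upper bound. The resulting lattice has covolume one because $\prod_i\Delta_i=1$.

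For the lower bound, a lattice of covolume one in $\mathbb R^{g\times n}$ has covolume $\det(H)^{g/2}$ in the metric of the loss. Apply the bound at the start of Section 2.2 after rescaling. ∎

*Proof of Corollary 6.3.* Let $B$ be semistable. By uniqueness, the canonical filtration of $E_8\otimes B$ is invariant under the Weyl group of $E_8$. This group acts absolutely irreducibly on $\mathbb R^8$, so every member of the filtration has the form $E_8\otimes B'$ with $B'\subseteq B$. Such a lattice has the same scale as $B'$. Hence $E_8\otimes B$ is semistable.

It follows that $\Phi(E_8\otimes\Lambda_H)=8\Phi(H)$. Now apply Theorem 3.1(a) to a Gram matrix of $E_8\otimes\Lambda_H$. ∎

*Proof of Corollary 6.4.* Fix $j$ and $\eta>0$. Almost surely, for all large $p$, at least $j$ of the factors are images of $K_\theta\mathbb Z^2$ under linear maps of norm at most $1+\eta$. By assumption, the product $B$ of the remaining factors is semistable.

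The whole product is then the image of $A_j\otimes B$ under a map of norm at most $(1+\eta)^j$. By Theorem 3.1(a), its squared covering radius per coordinate is at most $(1+\eta)^{2j}(1+\varepsilon_j)t_*$. Let $\eta\to0$ and then $j\to\infty$. The matching lower bound holds for every lattice of covolume one. ∎
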